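\documentclass[aps,pra,onecolumn,nofootinbib,11pt]{revtex4-2}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\DeclareMathOperator*{\argmin}{arg\,min}
\DeclareMathOperator{\tr}{tr}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cT}{\mathcal{T}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}{Definition}
\theoremstyle{definition}
\newtheorem{algo}{Algorithm}

\begin{document}

\title{A Short Proof that Local Tomography Learns Global Quantum Channels}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Learning a many-qubit channel from measurements on a few neighboring qubits requires a guarantee that local fits add up to an accurate global description. Liu and Wild proved such a guarantee for one-dimensional channels whose Choi state has exponentially decaying conditional mutual information. Here we prove their theorem, for the same algorithm and under the same hypotheses, by one short induction. The idea is to recover the chain to the left while the algorithm extends it to the right. The two maps act on disjoint sites and commute, so a chain of triangle inequalities replaces the entire entropic analysis. The only nontrivial input is the Fawzi--Renner recovery inequality, which the original argument also uses and of which we include a short proof. For $n$ qubits, reconstruction width $w$, and decay length $\xi$, the trace norm error bound improves from $O(nw\,e^{-w/4\xi})$ to $O(n^2e^{-w/2\xi})$. This halves the exponent of the inverse accuracy in the sample complexity.
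\end{abstract}

\maketitle

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Introduction}

Full process tomography is out of reach for a large quantum processor, whereas its action on a few adjacent qubits can be estimated from randomized measurements~\cite{Kunjummen,Levy}. Liu and Wild~\cite{LiuWild} showed that such local data suffice in one dimension if the conditional mutual information (CMI) of the Choi state decays exponentially. Their algorithm grows an estimate of the Choi state from left to right. Each new site is attached by the channel that best fits the data on a small window. Their main theorem states that windows of logarithmic size give a small global error in trace norm.

The difficulty is that each fit sees only its own window, and might damage correlations with sites further to the left. Reference~\cite{LiuWild} deals with this by proving that the reconstructed state itself has small CMI, and then that two states with small CMI and similar marginals are close, following Kim~\cite{KimCompleteness}. This takes five lemmas. They involve the Markov entropy~\cite{PoulinHastings}, continuity bounds for entropies~\cite{Winter}, data processing for the CMI, the concavity gap of the entropy, and Pinsker's inequality.

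In this work, we replace all five lemmas by one chain of triangle inequalities. The fitted channel leaves the left half of its window untouched. In the true state, everything to the left of the window can be approximately regenerated from that half by a recovery map. This map commutes with the fitted channel, so a good fit on the window is a good fit on the whole chain built so far. We never evaluate an entropy of the reconstructed state. As a result, our bound is roughly the square of the earlier one and is independent of the local dimension. It also applies directly to estimates that are not positive, as is often the case for classical shadows.

Several ingredients come from earlier work. The recursion for the error inside a window is that of Proposition~8 of Ref.~\cite{LiuWild}, and we rederive it in one display. Like that proposition, we use the recovery inequality of Fawzi and Renner~\cite{FawziRenner,Junge}. Building a state by successive Petz-type maps is a standard technique~\cite{PoulinHastings,Holzapfel,Scalet}. Recovery in two directions underlies the merging lemma of Kato, Furrer, and Murao~\cite{KatoFurrerMurao}, and the commutation of recovery maps on disjoint regions is used systematically in Kim's theory of Markovian marginals~\cite{KimMarginals}. Kim, Kim, and Ranard~\cite{KimKimRanard} learn maps that extend a state by local semidefinite programs. Closest to our argument is the work of Hu \emph{et al.}~\cite{Hu}, who use approximate Markovianity to learn such maps for mixed states from a bounded region. Our passage from the window to the chain is an instance of the same principle, for which we claim no priority. The constructions in Refs.~\cite{Scalet,KimKimRanard,Hu} obtain each map from marginals of the target, whereas Liu and Wild fit each map to the running reconstruction. Our contribution is to show that this principle gives a direct and sharper analysis of their algorithm, without any change to it.

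%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Setting}
\label{sec:setting}

We keep the setting of Ref.~\cite{LiuWild}. A channel is a completely positive, trace-preserving map. The unknown channel $\Lambda$ acts on a chain of qubits labeled by $[n]=\{1,\ldots,n\}$. Its Choi state is
\begin{equation}
    J(\Lambda)=(\mathcal{I}_{\mathrm{in}}\otimes\Lambda_{\mathrm{out}})(\Phi^{\otimes n}),
\end{equation}
where $\Phi$ projects onto $(|00\rangle+|11\rangle)/\sqrt2$. We view $J(\Lambda)$ as a state of $n$ sites, each made of one input and one output qubit.

For a state $\rho$, let $\rho(A)$ be its marginal on $A$ and $S_\rho(A)$ the von Neumann entropy of that marginal. The CMI is
\begin{equation}
    I_\rho(A:C\mid B)=S_\rho(AB)+S_\rho(BC)-S_\rho(B)-S_\rho(ABC).
\end{equation}
We use natural logarithms. An upper bound on the CMI in bits implies the same bound in nats, so our results hold in either convention.

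\begin{definition}[Exponentially decaying CMI]
\label{def:cmi}
A state $\rho$ on $[n]$ has exponentially decaying CMI with parameters $a,\xi>0$ if
\begin{equation}
    I_\rho(A:C\mid B)\le a\,e^{-|B|/\xi}
\end{equation}
whenever $A$ lies to the left of $B$ and $B$ lies to the left of $C$. A channel has this property if its Choi state does.
\end{definition}

The data consist of $M$ independent shots. In each shot, every qubit is prepared in a uniformly random Pauli eigenstate, $\Lambda$ is applied, and every qubit is measured in a uniformly random Pauli basis. Classical shadows turn these records into estimates of the marginals of $J(\Lambda)$ (Appendix~\ref{app:samples}). The main theorem depends only on the accuracy of the estimates, and not on how they were obtained.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Learning protocol}
\label{sec:protocol}

Fix an integer $w\ge1$, the reconstruction width. The windows are $X_i=\{i-2w,\ldots,i\}$ for $2w+1\le i\le n$. To attach site $i+1$, split $[i+1]$ into four consecutive intervals,
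\begin{equation}
\label{eq:regions}
    \underbrace{1,\ldots,i-2w}_{L_i},\quad
    \underbrace{i-2w+1,\ldots,i-w}_{A_i},\quad
    \underbrace{i-w+1,\ldots,i}_{B_i},\quad
    \underbrace{i+1}_{C_i}.
\end{equation}
Thus $|A_i|=|B_i|=w$, $A_iB_i\subset X_i$, and $A_iB_iC_i=X_{i+1}$. Channels act as the identity on all sites outside their input.

\begin{algo}[Liu and Wild~\cite{LiuWild}]
\label{alg}
The input is an estimate $\hat J_i$ of the marginal of $J(\Lambda)$ on each window $X_i$.
\begin{enumerate}
    \item Start from $K_{2w+1}=\hat J_{2w+1}$.
    \item For $i=2w+1,\ldots,n-1$, choose a channel
    \begin{equation}
    \label{eq:fit}
        \cR_i\in\argmin_{\cR:\,B_i\to B_iC_i}\bigl\|\hat J_{i+1}-\cR[\tr_{L_i}K_i]\bigr\|_1
    \end{equation}
    and set $K_{i+1}=\cR_i[K_i]$.
    \item Output $\hat J=K_n$.
\end{enumerate}
\end{algo}

A minimizer exists because the set of channels is compact, and ties may be broken arbitrarily. We assume $n\ge2w+1$. A shorter chain is a single window, whose estimate can be returned as it is, and the results of this section then hold as well.

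\begin{theorem}[Global error of the reconstruction]
\label{thm:main}
Suppose that the $n$-qubit channel $\Lambda$ satisfies Definition~\ref{def:cmi} with parameters $a$ and $\xi$, and that the input of Algorithm~\ref{alg} obeys
\begin{equation}
\label{eq:accuracy}
    \frac12\bigl\|\hat J_i-\tr_{[n]\setminus X_i}J(\Lambda)\bigr\|_1\le\frac a2\,e^{-w/(2\xi)},
    \qquad 2w+1\le i\le n.
\end{equation}
Then the output satisfies
\begin{equation}
\label{eq:main}
    \|\hat J-J(\Lambda)\|_1\le2\,(a+\sqrt a)\,n^2\,e^{-w/(2\xi)}.
\end{equation}
In particular, let $b=\max\{e,\sqrt{2(a+\sqrt a)}\}$. For every $n$ and every $\varepsilon\in(0,1)$, the condition
\begin{equation}
\label{eq:width}
    w\ge4\xi\ln\Bigl[\frac{bn}{\varepsilon}\ln\Bigl(\frac{bn}{\varepsilon}\Bigr)\Bigr]
\end{equation}
implies $\|\hat J-J(\Lambda)\|_1\le\varepsilon^2\le\varepsilon$.
\end{theorem}

The last assertion contains Theorem~1 of Ref.~\cite{LiuWild}, with no lower bound $n_0$ on the system size.

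The proof, given in Appendix~\ref{app:proof}, tracks two numbers: the trace distance $\ell_i$ of $K_i$ from the true state on the latest window $X_i$, and the trace distance $g_i$ on all of $[i]$. Let $\eta$ be the tomography error and $\kappa=\sqrt a\,e^{-w/(2\xi)}$ the error of a recovery map that acts on $w$ sites. Comparing $\cR_i$ with a recovery map $B_i\to B_iC_i$ gives $\ell_{i+1}\le\ell_i+2\eta+\kappa$. Commuting $\cR_i$ with a recovery map $A_i\to L_iA_i$ gives $g_{i+1}\le g_i+\ell_i+\ell_{i+1}+2\kappa$. Hence the local error grows at most linearly and the global error at most quadratically.

By Eq.~\eqref{eq:main}, a width $2\xi\ln(n^2/\varepsilon)+O(1)$ already achieves accuracy $\varepsilon$. This lowers the number of shots.

\begin{corollary}[Sample complexity]
\label{cor:samples}
Let $\Lambda$ satisfy Definition~\ref{def:cmi}, where we may take $a\ge1$. Given $\varepsilon,\delta\in(0,1)$, run Algorithm~\ref{alg} with $w=\lceil2\xi\ln(4\sqrt a\,n^2/\varepsilon)\rceil$ on the shadow estimates from
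\begin{equation}
\label{eq:samples}
    M\ge c\,\Bigl(\frac{n^2}{\varepsilon}\Bigr)^{2+8\xi\ln10}\ln\frac{en}{\delta}
\end{equation}
shots, where $c$ depends only on $a$ and $\xi$. Then $\|\hat J-J(\Lambda)\|_1\le\varepsilon$ with probability at least $1-\delta$.
\end{corollary}

We prove this in Appendix~\ref{app:samples}. Up to logarithms, the corresponding bound in Appendix~C of Ref.~\cite{LiuWild} is $(n^2/\varepsilon^2)^{2+8\xi\ln12}$. The change from $\varepsilon^2$ to $\varepsilon$ comes from the new error bound. The change from $12$ to $10$ only reflects a direct estimate of the shot noise.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Discussion and outlook}

We have shown that the guarantee of Liu and Wild follows from two recovery maps of the true state at each step. The map to the right shows that a good local fit exists. The map to the left shows that every good local fit is also good globally. Neither map has to be computed. Decay of the CMI serves only to produce these two maps, so the proof applies to any state for which they are known to exist. The optimization also need not be exact. If every step misses the minimum in Eq.~\eqref{eq:fit} by at most $2\tau$, then $\tau$ is added to the local recursion, and Theorem~\ref{thm:states} below holds with $2\eta+\kappa+\tau$ in place of $2\eta+\kappa$.

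One factor of $n$ in Eq.~\eqref{eq:main} counts the steps. The other arises because each map is fitted to a reconstruction that carries the errors of earlier steps. We have not determined whether this quadratic growth actually occurs for Algorithm~\ref{alg}. Our bounds concern the trace norm of the Choi state, and they do not settle the question about the diamond norm raised in Ref.~\cite{LiuWild}.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\appendix

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Definitions and notation}
\label{app:notation}

All Hilbert spaces are finite dimensional. For any operator $Y$, positive or not, $Y(A)$ denotes its partial trace onto the subsystem $A$. We put
\begin{equation}
    D(Y,Z)=\tfrac12\|Y-Z\|_1
\end{equation}
and write $Y\approx_\alpha Z$ for $D(Y,Z)\le\alpha$. By the triangle inequality, the subscripts add along a chain of such relations.

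We use two basic properties of channels, including partial traces~\cite{Watrous}. First, they contract the trace norm of every operator, so $Y\approx_\alpha Z$ implies $\mathcal{N}[Y]\approx_\alpha\mathcal{N}[Z]$ for any channel $\mathcal{N}$. Second, channels on disjoint subsystems commute.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Proof of Theorem~\ref{thm:main}}
\label{app:proof}

We need the following standard form of the recovery inequality. A proof is included in Appendix~\ref{app:recovery}.

\begin{lemma}[Fawzi and Renner~\cite{FawziRenner}]
\label{lem:recovery}
For every state $\rho$ on $ABC$ there is a channel $\cP:B\to BC$ such that
\begin{equation}
    D\bigl(\rho,\cP[\rho(AB)]\bigr)\le\sqrt{I_\rho(A:C\mid B)}.
\end{equation}
\end{lemma}

The analysis of the algorithm does not use that the target is a Choi state, so we carry it out for general states.

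\begin{theorem}
\label{thm:states}
Let $\rho$ be a state on $n\ge2w+1$ sites of arbitrary finite dimensions that satisfies Definition~\ref{def:cmi}, and put $\kappa=\sqrt a\,e^{-w/(2\xi)}$. Run Algorithm~\ref{alg} on any operators $\hat J_i$ with $D(\hat J_i,\rho(X_i))\le\eta$ for $2w+1\le i\le n$. Then
\begin{equation}
    D(\rho,K_n)\le(n-2w)^2\,(2\eta+\kappa).
\end{equation}
\end{theorem}

\begin{proof}
Define the local and global errors
\begin{equation}
    \ell_i=D\bigl(\rho(X_i),K_i(X_i)\bigr),\qquad g_i=D\bigl(\rho([i]),K_i\bigr).
\end{equation}
Fix $2w+1\le i\le n-1$ and drop the index from $\cR_i$ and from the intervals in Eq.~\eqref{eq:regions}. Since $AB\subset X_i$ and $K_{i+1}(X_{i+1})=\cR[K_i(AB)]$, we have
\begin{equation}
\label{eq:window}
    \rho(AB)\approx_{\ell_i}K_i(AB),\qquad
    \ell_{i+1}=D\bigl(\rho(ABC),\cR[K_i(AB)]\bigr).
\end{equation}
Both $I_\rho(A:C\mid B)$ and $I_\rho(BC:L\mid A)=I_\rho(L:BC\mid A)$ are at most $\kappa^2$. Lemma~\ref{lem:recovery} therefore provides channels $\cP:B\to BC$ and $\cT:A\to LA$ with
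\begin{equation}
\label{eq:maps}
    \cP[\rho(AB)]\approx_\kappa\rho(ABC),\qquad
    \cT[\rho(ABC)]\approx_\kappa\rho(LABC).
\end{equation}

\emph{Local error.} We have
\begin{equation}
    \hat J_{i+1}\approx_\eta\rho(ABC)\approx_\kappa\cP[\rho(AB)]\approx_{\ell_i}\cP[K_i(AB)].
\end{equation}
As $\cR$ does at least as well as $\cP$ in Eq.~\eqref{eq:fit}, the operator $\cR[K_i(AB)]$ is within $\eta+\kappa+\ell_i$ of $\hat J_{i+1}$, which is in turn within $\eta$ of $\rho(ABC)$. Hence
\begin{equation}
\label{eq:local}
    \ell_{i+1}\le\ell_i+\gamma,\qquad\gamma:=2\eta+\kappa.
\end{equation}

\emph{Global error.} The channels $\cT:A\to LA$ and $\cR:B\to BC$ act on disjoint subsystems, so
\begin{align*}
    \rho(LABC)
    &\approx_{\kappa}\cT[\rho(ABC)]
        &&\text{by Eq.~\eqref{eq:maps}}\\
    &\approx_{\ell_i+\ell_{i+1}}\cT\cR[\rho(AB)]=\cR\cT[\rho(AB)]
        &&\text{by Eq.~\eqref{eq:window}}\\
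    &\approx_{\kappa}\cR[\rho(LAB)]
        &&\text{by Eq.~\eqref{eq:maps}, with $C$ traced out}\\
    &\approx_{g_i}\cR[K_i]=K_{i+1}
        &&\text{by the definition of $g_i$.}
\end{align*}
That is,
\begin{equation}
\label{eq:global}
    g_{i+1}\le g_i+(\ell_i+\kappa)+(\ell_{i+1}+\kappa).
\end{equation}

\emph{Induction.} We claim that $\ell_{2w+k}+\kappa\le k\gamma$ and $g_{2w+k}\le k^2\gamma$ for $1\le k\le n-2w$. This holds for $k=1$ because $\ell_{2w+1}=g_{2w+1}\le\eta$. Equations~\eqref{eq:local} and~\eqref{eq:global} carry it from $k$ to $k+1$, since $k^2+k+(k+1)=(k+1)^2$. The case $k=n-2w$ is the theorem.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Theorem~\ref{thm:states} with $\rho=J(\Lambda)$ and $\eta=(a/2)e^{-w/(2\xi)}$ gives Eq.~\eqref{eq:main}. Since $b\ge e$, we have $\ln(bn/\varepsilon)\ge1$, so Eq.~\eqref{eq:width} implies $e^{-w/(2\xi)}\le(\varepsilon/bn)^2$. The right-hand side of Eq.~\eqref{eq:main} is then at most $2(a+\sqrt a)\,\varepsilon^2/b^2\le\varepsilon^2$.
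\end{proof}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Sample complexity}
\label{app:samples}

In one shot, let $\psi_j$ and $\phi_j$ be the projectors onto the prepared and the observed state of qubit $j$. The process shadow on the window $X_i$ is
\begin{equation}
    \zeta_i=\bigotimes_{j\in X_i}(3\psi_j-\mathbb{I})^{\mathsf T}\otimes(3\phi_j-\mathbb{I}),
\end{equation}
and $\hat J_i$ is its average over the $M$ shots. Its expectation is $J_i:=\tr_{[n]\setminus X_i}J(\Lambda)$~\cite{Kunjummen,Levy}. This follows from the single-qubit identities
\begin{equation}
    \frac13\sum_\phi\tr(\phi Y)\,(3\phi-\mathbb{I})=Y,\qquad
    \frac16\sum_\psi(3\psi-\mathbb{I})^{\mathsf T}\otimes\psi=\Phi,
\end{equation}
where the sums run over the six Pauli eigenstates.

\begin{proof}[Proof of Corollary~\ref{cor:samples}]
Let $k=2w+1$. Each of the $2k$ factors of $\zeta_i$ has eigenvalues $2$ and $-1$, so $\zeta_i$ has Hilbert--Schmidt norm $5^k$. By independence of the shots, $F=\|\hat J_i-J_i\|_2$ satisfies $\mathbb{E}F\le(\mathbb{E}F^2)^{1/2}\le5^k/\sqrt M$. Changing one shot changes $F$ by at most $s=2\cdot5^k/M$. For any function of $M$ independent variables with this property, McDiarmid's inequality~\cite{McDiarmid} states that $\Pr[F>\mathbb{E}F+t]\le\exp[-2t^2/(Ms^2)]$.

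A window has dimension $4^k$, so $\|\hat J_i-J_i\|_1\le2^kF$. By a union bound over at most $n$ windows, with probability at least $1-\delta$ all of them satisfy
\begin{equation}
    D(\hat J_i,J_i)\le\frac{10^k}{2\sqrt M}\Bigl(1+\sqrt{2\ln(n/\delta)}\Bigr)
    \le10^k\sqrt{\frac{\ln(en/\delta)}{M}}=:\eta.
\end{equation}
The choice of $w$ gives $\kappa\le\varepsilon/(4n^2)$ and $100^k\le10^6\,(4\sqrt a\,n^2/\varepsilon)^{8\xi\ln10}$. With $c=64\cdot10^6\,(4\sqrt a)^{8\xi\ln10}$, Eq.~\eqref{eq:samples} thus ensures $\eta\le\varepsilon/(8n^2)$. Theorem~\ref{thm:states} now yields $\|\hat J-J(\Lambda)\|_1\le2n^2(2\eta+\kappa)\le\varepsilon$.
\end{proof}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{The recovery inequality}
\label{app:recovery}

Reference~\cite{LiuWild} quotes a stronger form of Lemma~\ref{lem:recovery} from Ref.~\cite{Junge}. We need only the existence of a recovery map, which has a short proof. The argument is not new. It is a scalar version of Wilde's interpolation proof~\cite{Wilde} (see also Refs.~\cite{Junge,Faulkner}), and the functions $\Gamma$ and $f$ below appear in this form in the work of Yang~\cite{Yang}.

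We use Hadamard's three-lines theorem. Let $f$ be entire and bounded on the strip $0\le\operatorname{Re}z\le\frac12$, with $|f|\le1$ on its left edge and $|f|\le m$ on its right edge. Then $|f(x)|\le m^{2x}$ for $0\le x\le\frac12$.

\begin{proof}[Proof of Lemma~\ref{lem:recovery}]
In this proof we write marginals as subscripts, and $I=I_\rho(A:C\mid B)$. The minimum of $D(\rho,\cP[\rho_{AB}])$ over channels exists by compactness, and it is Lipschitz continuous in $\rho$ by contractivity. Since $I$ is also continuous, we may assume that $\rho$ is positive definite. Define
\begin{equation}
    \Gamma(z)=\rho_{BC}^{z}\,\rho_B^{-z}\,\rho_{AB}^{z}\,\rho^{1/2-z},\qquad
    f(z)=\tr\bigl[\rho^{1/2}\,\Gamma(z)\bigr].
\end{equation}
The function $f$ is a finite linear combination of exponentials $e^{\lambda z}$ with real $\lambda$, so it is entire and bounded on the strip. Moreover,
\begin{equation}
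    f(0)=1,\qquad
    f'(0)=\tr\bigl[\rho\,(\ln\rho_{BC}-\ln\rho_B+\ln\rho_{AB}-\ln\rho)\bigr]=-I.
\end{equation}
On the left edge, $f(z)$ is the expectation value of a unitary in the state $\rho$, so $|f(z)|\le1$. Let $m>0$ be the supremum of $|f|$ on the right edge. Both sides of $|f(x)|\le m^{2x}$ equal $1$ at $x=0$, and comparing their derivatives there gives $-I\le2\ln m$. Hence $1-m^2\le1-e^{-I}\le I$.

For $z$ on the right edge, $z+\bar z=1$. The completely positive map
\begin{equation}
    \cP_z[Y]=\rho_{BC}^{z}\bigl(\rho_B^{-z}\,Y\,\rho_B^{-\bar z}\otimes\mathbb{I}_C\bigr)\rho_{BC}^{\bar z}
\end{equation}
from $B$ to $BC$ then preserves the trace, because $\tr_C\rho_{BC}=\rho_B$. Since $\rho^{1/2-z}$ is unitary, $\Gamma(z)\Gamma(z)^\dagger=\cP_z[\rho_{AB}]$. Thus $\rho^{1/2}$ and $\Gamma(z)$, read as vectors in a doubled Hilbert space, purify $\rho$ and $\cP_z[\rho_{AB}]$ and have overlap $f(z)$. These pure states are at distance $\sqrt{1-|f(z)|^2}$, so contractivity gives
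\begin{equation}
    D\bigl(\rho,\cP_z[\rho_{AB}]\bigr)^2\le1-|f(z)|^2.
\end{equation}
Taking the infimum over the right edge yields $\min_{\cP}D(\rho,\cP[\rho_{AB}])^2\le1-m^2\le I$.
\end{proof}

\end{document}
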